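\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bK}{\mathbf K}
\newcommand{\bk}{\mathbf k}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OP}{\mathcal O_{\mathbb P}}
\newcommand{\oP}{\mathrm o_{\mathbb P}}
\newcommand{\oo}{\mathrm o}
\newcommand{\eqP}{\asymp_{\mathbb P}}
\newcommand{\mtry}{\mathtt{mtry}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\sc \Large The Number of Trees in a Random Forests Model:\\[1mm]
One Tree Beats Every Forest}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
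\end{center}

\begin{abstract}
\noindent Adding trees to a random forest can only reduce its mean squared
error. We show that, in the model of Breiman and Biau, the error at a typical
point moves in the opposite direction. For every Lipschitz regression function
whose relevant partial derivatives are almost everywhere nonzero, the median
absolute error of one well-tuned tree is of smaller order than that of any
forest with two or more trees, whatever their depth. With $n^{\mu}$ trees, the
best rate is $n^{-\rho(\mu)+\oo(1)}$, where the explicit exponent $\rho$
decreases strictly from the minimax value and freezes at a critical $\mu$.
Breiman's original algorithm is also affected: in a generic sparse linear model
and at limited depth, a forest of $M$ trees is less accurate than its own first
tree with probability tending to $1-1/M$.
\end{abstract}

\section{Introduction}

\subsection{Random forests and their size}

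A random forest (Breiman \cite{Bre01}) averages the predictions of $M$
randomized trees. The number $M$ is usually regarded as a computational budget.
The average converges as $M\to\infty$, and its mean squared error decreases to
that of the infinite forest (Arlot and Genuer \cite{AG}, Scornet \cite{Sco}).
Accordingly, when Biau \cite{Biau} analysed the model with midpoint cuts
proposed in \cite{Bre04}, now called the centered forest, he worked with
$M=\infty$ and viewed finite forests as Monte Carlo approximations. He obtained a
rate which depends only on the number $S$ of strong variables, and asked whether
the $S$-dimensional minimax rate can be reached. Klusowski \cite{Klu} found the
exact exponent for the mean squared error of the infinite forest, and it is not
minimax. The loss comes from rare elongated cells. It disappears if the
splitting rule is modified so as to balance the coordinates (Zhang et al.\
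\cite{ZJB}, Neumeyer et al.\ \cite{NRT}).
\medskip

We leave the algorithm unchanged and ask how many trees one should grow to be
accurate {\it at most points}. Thus we look at the median of the absolute error,
or at any other fixed quantile. The asymptotic answer is one tree. Two trees are
worse by an unbounded factor, and polynomially many trees are worse by a power of
the sample size. The reason is that a single tree confines its large errors to a
small part of the space. Different trees confine them to different parts, and
averaging spreads them everywhere.
\medskip

Three lines of work are close to ours. Bettinger et al.\ \cite{BPS} prove that one
centered tree with uniformly chosen coordinates has pointwise error at most of the
order $n^{-1/(d+2)}e^{2\sqrt{\log n\log\log n}}$, almost surely, and that its
cells are not shape-regular. For the quantiles, we find the exact constant in
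the subpolynomial correction, and we do so for every fixed number of trees.
Klusowski's lower bound \cite{Klu} concerns the mean squared bias for linear
functions. We show that an error of the same polynomial order is made at nearly
all points, for a large class of Lipschitz functions. Finally, it is known that
larger ensembles may be worse under a nonconvex loss. Probst and Boulesteix
\cite{PB} explain this for the classification error, and also record median
errors on regression data sets. Mattei and Garreau \cite{MG} study general losses.
These two papers keep the training sample fixed. To our knowledge, it has not been
observed that averaging more trees can degrade the rate of convergence of a
regression forest.

\subsection{The model}

Let $\mathcal D_n=\{(\bX_1,Y_1),\dots,(\bX_n,Y_n)\}$ consist of independent copies
of a pair $(\bX,Y)\in[0,1]^d\times\mathbb R$, itself independent of
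$\mathcal D_n$, and let $r(\bx)=\E[Y|\bX=\bx]$. A centered tree of depth $h$ is
obtained from the root $[0,1]^d$ by $h$ rounds of the following operations.
\begin{enumerate}
\item Every current cell draws a coordinate, equal to $j$ with probability
$p_{nj}$, independently of everything else.
\item The cell is cut into two halves along this coordinate.
\end{enumerate}
In the notation of \cite{Biau}, $h=\lceil\log_2k_n\rceil$. We write $\Theta$ for
the collection of draws. The prediction $r_n(\bx,\Theta)$ is the mean response in
the leaf of $\bx$, or $0$ if this leaf is empty. For independent copies
$\Theta_1,\Theta_2,\dots$, set
$$\bar r_{n,M}(\bx)=\frac1M\sum_{m=1}^Mr_n(\bx,\Theta_m),\qquad
\bar r_{n,\infty}(\bx)=\E_\Theta[r_n(\bx,\Theta)].$$
Our object of study is the absolute error
$$\Delta_n(M,h)=|\bar r_{n,M}(\bX)-r(\bX)|,\qquad M\in\{1,2,\dots,\infty\}.$$
We fix a level $\alpha\in(0,1)$, for instance $1/2$ or $0.99$, and define
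$$Q_n(M,h)=\inf\{t:\PP(\Delta_n(M,h)\le t)\ge\alpha\},\qquad
Q_n^\star(M)=\inf_{h\ge0}Q_n(M,h).$$
Thus $Q_n^\star(M)$ is the error quantile of a forest of $M$ trees whose depth is
chosen by an oracle. The dimension $d$ and the law of $(\bX,Y)$ are fixed. The
following assumptions are in force throughout Section 2.
\begin{enumerate}
\item[{\bf H1}] $\bX$ is uniform on $[0,1]^d$ and $Y=r(\bX)+\varepsilon$, where
$\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\bX$ and $\sigma>0$.
\item[{\bf H2}] $r$ is $L$-Lipschitz and depends only on a set $\cS$ of $S\ge1$
strong coordinates. For each $j\in\cS$, $\partial_jr\ne0$ almost everywhere.
\item[{\bf H3}] For some $p\in(0,1)$ and all $j\in\cS$,
$p_{nj}=p+\oo(1/\sqrt{\log n})$.
\end{enumerate}
The main case is $p=1/S$ with $S\ge2$, which contains the tuning assumed in
\cite{Biau}. Our references to the minimax rate concern this case. The choice
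$p=1/d$ gives the purely random forest.
\medskip

We write $U_n\eqP U_n'$ when $U_n/U_n'$ and $U_n'/U_n$ are both bounded in
probability. ``With high probability'' means with probability tending to $1$.
The letter $C$ denotes constants which do not depend on $n$, $M$ or $h$.
Sequences $(M_n)$ may take the value $\infty$.
\medskip

Section 2 contains the results on centered forests. Section 3 treats Breiman's
original algorithm and discusses the scope of the results. Section 4 gives some
numerical values, and Section 5 contains the proofs.

\section{Asymptotic analysis}

A typical leaf has strong sides of length about $2^{-ph}$ and contains about
$n2^{-h}$ observations. Its bias and its sampling error balance at the depth
$$h_n^\star=\frac{\log_2n}{1+2p}.$$
Our first result compares a forest with its own first tree, at the same point and
on the same data, when the depth is smaller than this.

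\begin{theo}\label{first}
Assume that $h_n\to\infty$ and $\limsup h_n/h_n^\star<1$. Then, for every sequence
$(M_n)$ and every constant $A\ge1$,
\begin{equation}\label{pitman}
\PP\big(\Delta_n(M_n,h_n)>A\,\Delta_n(1,h_n)\big)=1-\frac1{M_n}+\oo(1).
\end{equation}
\end{theo}

The forest might hope to recover by growing deeper trees. To rule this out, we
need two-sided estimates. Let $\tilde r_{n,M}$ be the forest in which each leaf
outputs the exact mean of $r$ over the leaf. Given sequences $(M_n)$ and $(h_n)$,
write
$$\bar r_{n,M_n}(\bX)-r(\bX)=V_n+B_n,\qquad B_n=\tilde r_{n,M_n}(\bX)-r(\bX).$$
Up to logarithms, the sampling error $V_n$ does not depend on the number of trees.

\begin{pro}\label{variance}
Let $v_n=\min(1,\sqrt{2^{h_n}/n})$. For arbitrary sequences $(M_n)$ and $(h_n)$,
we have $\E V_n^2\le Cv_n^2$ and, with high probability,
$$\Delta_n(M_n,h_n)\ge v_n(\log n)^{-d-2}.$$
\end{pro}

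We turn to the bias. Let $F_j(\ell)$ be the proportion of trees in which the leaf
of $\bX$ has been cut at most $\ell$ times along coordinate $j$ (a probability if
$M_n=\infty$), and set
\begin{equation}\label{beta}
\beta_n^2=\sum_{j\in\cS}\sum_{\ell\ge0}4^{-\ell}F_j(\ell)^2.
\end{equation}
The biases of the individual trees have both signs, so they partly cancel. The
next proposition gives the exact order of what is left.

\begin{pro}\label{bias}
Assume that $h_n\to\infty$ and $h_n\le\log_2n$. Then, for every sequence $(M_n)$,
$$|B_n|\eqP\beta_n.$$
\end{pro}

It remains to evaluate $\beta_n$. Let $(G_j)_{j\in\cS}$ be a centered Gaussian
vector with covariances $p\mathbf 1_{[i=j]}-p^2$. Let $Z_M$ be the maximum of $M$
independent copies of $\max_jG_j$, and let $z_M$ be its $\alpha$-quantile. The law
of $Z_1$ has no atom and its support is an interval unbounded above. Since
$\PP(Z_1\le z_M)=\alpha^{1/M}$, it follows that
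$$z_1<z_2<z_3<\cdots\to\infty.$$
Next, put
$$I(t)=t\log_2\frac tp+(1-t)\log_2\frac{1-t}{1-p}\quad\mbox{for }0\le t\le p,$$
$I(t)=0$ for $p\le t\le1$, and
$$b(u)=\min\{t+I(t):t\in[0,1],\ I(t)\le u\},\qquad u\in[0,\infty].$$
On $[0,p]$, the function $t+I(t)$ is strictly convex, with its minimum at
$t_c=p/(2-p)$. Let $u_c=I(t_c)$. Then $b$ is continuous, strictly decreasing on
$[0,u_c]$ and constant afterwards, with
$$b(0)=p,\qquad b(u_c)=b(\infty)=-\log_2(1-p/2).$$

\begin{pro}\label{size}
Assume that $h_n\to\infty$ and $h_n\le\log_2n$.
\begin{enumerate}
\item[$(i)$] The variable $(\log_2\beta_n+ph_n)/\sqrt{h_n}$ converges in
distribution to $Z_M$ if $M_n=M$ is fixed and finite. It tends to $+\infty$ in
probability if $M_n\to\infty$.
\item[$(ii)$] If $(\log_2M_n)/h_n\to u\in[0,\infty]$, then
$-(\log_2\beta_n)/h_n\to b(u)$ in probability.
\end{enumerate}
\end{pro}

These three propositions lead to our two main theorems.

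\begin{theo}\label{main}
For every fixed finite $M$,
\begin{equation}\label{expansion}
\log_2Q_n^\star(M)=-ph_n^\star+\frac{z_M+\oo(1)}{1+2p}\sqrt{h_n^\star}.
\end{equation}
The same expansion, with $z_2$ in place of $z_M$, holds for
$\inf_{2\le M\le\infty}Q_n^\star(M)$. In particular, there is $c>0$ such that, for
all $n$ large enough,
$$\inf_{2\le M\le\infty}\ \inf_{h\ge0}\,Q_n(M,h)\ \ge\
e^{c\sqrt{\log n}}\,Q_n^\star(1).$$
\end{theo}

The proof shows that the expansion (\ref{expansion}) is attained at the depth
$\lfloor h_n^\star+2z_M\sqrt{h_n^\star}/(1+2p)\rfloor$, which does not involve $L$,
$\sigma$ or the values of $r$. A single tree of this explicit depth therefore
beats every forest tuned by the oracle.

\begin{theo}\label{exponent}
Assume that $\log M_n/\log n\to\mu\in[0,\infty]$. If
$h_n/\log_2n\to\kappa\in(0,1)$, then
\begin{equation}\label{rate}
-\frac{\log\Delta_n(M_n,h_n)}{\log n}\to
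\min\left(\frac{1-\kappa}2,\ \kappa\,b\Big(\frac\mu\kappa\Big)\right)
\quad\mbox{in probability}.
\end{equation}
Moreover,
$$Q_n^\star(M_n)=n^{-\rho(\mu)+\oo(1)},$$
where, with $\mu_c=u_c/(1+2b(u_c))$, the function $\rho$ is constant on
$[\mu_c,\infty]$ and is given on $[0,\mu_c]$ by
\begin{equation}\label{param}
\rho\left(\frac u{1+2b(u)}\right)=\frac{b(u)}{1+2b(u)},\qquad0\le u\le u_c.
\end{equation}
In particular, $\rho$ is continuous, and strictly decreasing on $[0,\mu_c]$.
\end{theo}

For $p=1/S$ we have $\rho(0)=1/(S+2)$, the optimal exponent for pointwise
estimation, in probability, of a Lipschitz function of $S$ variables (Stone
\cite{Stone}). At the other end, $2\rho(\infty)$ is the exponent of Klusowski
\cite{Klu}. In terms of quantiles, the question raised in \cite{Biau} thus has the
following answer. The algorithm attains the minimax exponent if and only if the
number of trees is $n^{\oo(1)}$.
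\medskip

The phenomenon is also visible in expected losses, as soon as convexity does not
forbid it.

\begin{cor}\label{moments}
For every $s\in(0,1)$ there is $c>0$ such that, for all $n$ large enough,
$$\inf_h\E[\Delta_n(\infty,h)^s]\ge n^c\inf_h\E[\Delta_n(1,h)^s].$$
\end{cor}

The range of $s$ is sharp, since Jensen's inequality gives
$\E[\Delta_n(\infty,h)^s]\le\E[\Delta_n(1,h)^s]$ for $s\ge1$.
\medskip

{\bf Remark 1}\quad The formula for $b$ has a simple reading. A leaf cut only $th$
times along a strong coordinate occurs with probability about $2^{-hI(t)}$ and has
bias about $2^{-th}$. A forest with fewer than $2^{hI(t)}$ trees usually has no such
leaf at $\bX$. In a larger forest, these leaves contribute $2^{-h(t+I(t))}$. This
computation and the transition at $u_c$ are those of Derrida's random energy model
\cite{Der}; see Ben Arous et al.\ \cite{BBM} for general sums of random
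exponentials. Proposition \ref{bias} is what allows us to apply it to signed
errors. \fin

{\bf Remark 2}\quad Probabilities are taken over $\bX$, the sample and the trees.
By Markov's inequality, (\ref{rate}) also describes the forest actually grown: with
high probability, its error has the stated polynomial order on all but a vanishing
fraction of the cube. \fin

\section{Discussion}

Two features of the model drive these results. The number of useful cuts along a
branch fluctuates, and all the trees cut at the same places. Both features can be
present in Breiman's original algorithm. Following \cite[Section 3]{Biau}, consider
the linear model
\begin{equation}\label{linear}
r(\bx)=\sum_{j\in\cS}a_jx^{(j)},\qquad a_j\ne0.
\end{equation}
As noted there, the best theoretical cut along a strong coordinate is at the
midpoint. On the other hand, a node which is offered only weak coordinates wastes
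its cut.
\medskip

In this section, each tree is grown on a bootstrap sample of size $n$ from
$\mathcal D_n$. Each node draws $\mtry$ candidate coordinates, uniformly without
replacement. Among all cuts along these coordinates, it makes one which most
reduces the sum of squares on the bootstrap sample, ties being broken arbitrarily.
Growth stops at depth $h$, or earlier at a node holding at most some fixed number
of observations. A leaf outputs the mean of its bootstrap responses, or $0$ if it
has none. No second sample is used. We keep the notation $\Delta_n(M,h)$ for the
error, and let
$$q=1-\binom{d-S}{\mtry}\Big/\binom d{\mtry}$$
be the probability that a node is offered a strong coordinate.

\begin{theo}\label{breiman}
Assume {\bf H1} and (\ref{linear}), where no ratio $|a_i/a_j|$, $i\ne j$, belongs
to $\{2^k:k\in\mathbb Z\}$. Let $1\le\mtry\le d-S$, $h_n\to\infty$ and
$2^{h_n}\le n^{1/40}$. Then Breiman's forest satisfies (\ref{pitman}) for every
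sequence $(M_n)$ and every $A\ge1$. Moreover,
$$\Delta_n(1,h_n)=2^{-qh_n/S+\OP(\sqrt{h_n})}$$
and, with high probability,
$$\Delta_n(\infty,h_n)\ge\frac1{h_n}\left(1-q+q2^{-1/S}\right)^{h_n}.$$
\end{theo}

Since $0<q<1$, strict convexity gives $1-q+q2^{-1/S}>2^{-q/S}$. Hence, when $h_n$
is proportional to $\log n$, the infinite forest is worse than one of its trees by
a power of $n$, at nearly every point. The exponent $1/40$ has not been optimized.
The proof goes through the Markov chain of split counts of theoretical CART trees,
which Mei et al.\ \cite{MFL,MFLL} have used to study the mean squared error.
\medskip

The results have three limitations. First, Theorem \ref{breiman} compares trees
and forests at the same, limited, depth. It makes no claim about optimally tuned
or fully grown CART forests. Second, when the positions of the cuts are
randomized, averaging can cancel the first-order bias and improve the rate for
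smoother functions (Arlot and Genuer \cite{AG}, Mourtada et al.\ \cite{MGS}). Our
lower bounds do not cover such forests. Third, the statements are asymptotic.
Averaging reduces the variance by a power of $\log n$ \cite{Klu}. This gain is
absorbed in the remainder of (\ref{expansion}), but it may well prevail at ordinary
sample sizes.

\section{A small numerical illustration}

The table below evaluates the formulas of Theorem \ref{exponent} for $p=1/S$. To
match the accuracy of one tree trained on $n$ observations, the infinite forest
needs $n^{\rho(0)/\rho(\infty)+\oo(1)}$ observations. This exponent, shown in the
last column, tends to $2\log2\approx1.39$ as $S\to\infty$.
\begin{center}
\begin{tabular}{r|cccc}
$S$&$\rho(0)$&$\rho(\infty)$&$\mu_c$&$\rho(0)/\rho(\infty)$\\\hline
2&0.2500&0.2268&0.0446&1.10\\
5&0.1429&0.1166&0.0314&1.23\\
10&0.0833&0.0645&0.0186&1.29\\
50&0.0192&0.0141&0.0043&1.36
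\end{tabular}
\end{center}
For $S=2$, the variable $2Z_1$ is the absolute value of a standard Gaussian. The
constants of Theorem \ref{main} for the median are then $z_1\approx0.34$,
$z_2\approx0.53$, $z_{10}\approx0.92$ and $z_{500}\approx1.60$.

\section{Proofs}

We often drop the index $n$ from $h_n$ and $M_n$, and we regard $r$ as a function
on $[0,1]^{\cS}$. The gradient of a Lipschitz function vanishes almost everywhere on
each level set, so {\bf H2} implies that $r(\bX)$ has no atom.
\medskip

For a vector $\bk$ of nonnegative integers, let $E_{\bk}$ be the operator which
averages a function over the cells of the dyadic grid with sides $2^{-k_j}$. For a
finitely supported probability $w$ on such vectors, let
$$T_w=\sum_{\bk}w(\bk)E_{\bk},\qquad F_j(\ell)=w\{\bk:k_j\le\ell\},$$
and define $\beta(w)$ by (\ref{beta}). Let $K_{mj}$ be the number of cuts along
coordinate $j$ on the branch of $\bX$ in the $m$-th tree. Put
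$\bK_m=(K_{mj})_j$ and $H_m=\min_{j\in\cS}K_{mj}$. Let $w_n$ be the empirical
distribution of $\bK_1,\dots,\bK_M$, or the law of $\bK_1$ if $M=\infty$. Thus
$\beta_n=\beta(w_n)$.

\begin{fact}\label{f1}
Given $\bX$ and $\mathcal D_n$, the coordinates drawn along the branches of $\bX$
are independent with law $(p_{nj})_j$. Hence the $\bK_m$ are independent multinomial
vectors, independent of $(\bX,\mathcal D_n)$. The leaf of $\bX$ in the $m$-th tree
is its cell in the grid with sides $2^{-K_{mj}}$, and so
$B_n=T_{w_n}r(\bX)-r(\bX)$.
\end{fact}

\begin{fact}\label{f2}
If a proportion at least $\eta$ of the trees have $H_m\le\ell$, then
$\beta_n\ge\eta2^{-\ell}/S$. For finite $M$,
$$M^{-1}2^{-\min_mH_m}\le\beta_n\le2\sqrt S\,2^{-\min_mH_m}.$$
\end{fact}

We also record that, if $h\to\infty$ and $h\le\log_2n$, then for every $(M_n)$,
\begin{equation}\label{crude}
\log_2\beta_n\ge-ph-\OP(\sqrt h).
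\end{equation}
Indeed, take $j\in\cS$, $a>0$ and $\ell=\lceil ph+a\sqrt h\rceil$. By {\bf H3},
$hp_{nj}=ph+\oo(\sqrt h)$, so Chebyshev's inequality gives
$\E[1-F_j(\ell)]\le1/a^2$ for large $n$. Therefore $F_j(\ell)\ge1/2$, and hence
$\beta_n\ge2^{-\ell-1}$, with probability at least $1-2/a^2$.

\subsection{Proof of Proposition \ref{variance}}

Fix $\bX$ and a tree. The number $N$ of observations in the leaf is binomial
$\mathcal B(n,2^{-h})$. Given $N\ge1$, the prediction is unbiased for the mean of
$r$ over the leaf, with variance at most $(\sigma^2+\|r\|_\infty^2)/N$. We have
$\E[N^{-1}\mathbf 1_{[N\ge1]}]\le\min(1,2^{h+1}/n)$ by
\cite[Lemma 4.1]{GKKW}, and $\PP(N=0)\le e^{-n2^{-h}}\le v_n^2$. Jensen's
inequality now yields $\E V_n^2\le Cv_n^2$.
\medskip

For the lower bound, write $\bar r_{n,M}(\bX)=\sum_iW_iY_i$. The weights $W_i$ are
nonnegative and independent of the noise. Let $\Sigma=\sum_iW_i$, and let $N^*$ be
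the number of nonzero weights. Put $h'=\min(h,\lfloor\log_2n\rfloor)$. If $W_i>0$,
then $\bX_i$ lies in one of the at most $(h'+1)^d$ dyadic boxes of volume $2^{-h'}$
which contain $\bX$. Thus $\E N^*\le C(\log n)^dv_n^{-2}$, and
$N^*\le(\log n)^{d+1}v_n^{-2}$ with high probability.

Suppose that this bound holds and that $\Sigma>1/\log n$. Then
$$\Big(\sum_iW_i^2\Big)^{1/2}\ge\frac\Sigma{\sqrt{N^*}}\ge v_n(\log n)^{-(d+3)/2}.$$
Given everything but the noise, the signed error is Gaussian with variance
$\sigma^2\sum_iW_i^2$. Its absolute value is therefore smaller than
$v_n(\log n)^{-d-2}$ with conditional probability at most
$\sigma^{-1}(\log n)^{-(d+1)/2}$.

On the other hand,
$\E[|\bar r_{n,M}(\bX)|\mathbf 1_{[\Sigma\le1/\log n]}]\le C/\log n$. On the event
$[\Sigma\le1/\log n]$, the error is thus at least $|r(\bX)|-\oP(1)$. Since
$r(\bX)\ne0$ almost surely, the proof is complete.

\subsection{Proof of Proposition \ref{bias}}

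We apply technical Lemma \ref{anti}, which involves the quantity
\begin{equation}\label{gamma}
\gamma(w)=\sum_{j\in\cS}\sum_{\ell\ge0}4^{-\ell}F_j(\ell)
=\frac43\sum_{j\in\cS}\sum_{\bk}w(\bk)4^{-k_j}.
\end{equation}
By Fact \ref{f1},
$$\E\gamma(w_n)=\frac43\sum_{j\in\cS}\Big(1-\frac34p_{nj}\Big)^h
\le Ce^{-(3p/4-\oo(1))h}.$$
Since $3/4>\log2$, comparison with (\ref{crude}) shows that
$\gamma(w_n)/\beta_n\to0$ in probability.

Recall that $w_n$ is independent of $\bX$. Lemma \ref{anti}$(i)$ gives
$B_n=\OP(\beta_n)$. Now let $\delta_n\to0$. Every subsequence has a further
subsequence along which $\gamma(w_n)/\beta_n\to0$ almost surely. Along it,
$\PP(|B_n|\le\delta_n\beta_n\,|\,w_n)\to0$ almost surely, by Lemma
\ref{anti}$(ii)$. By dominated convergence, $\PP(|B_n|\le\delta_n\beta_n)\to0$. As
$(\delta_n)$ is arbitrary, $\beta_n=\OP(|B_n|)$.

\subsection{Proof of Proposition \ref{size}}

$(i)$ By {\bf H3} and the central limit theorem,
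$((ph-K_{mj})/\sqrt h)_{j\in\cS}$ converges in distribution to $(G_j)_{j\in\cS}$.
For fixed $M$, it follows that $(ph-\min_mH_m)/\sqrt h$ converges to $Z_M$, and we
conclude by Fact \ref{f2}. If $M_n\to\infty$, fix $z>0$ and $j\in\cS$, and let
$\ell=\lfloor ph-z\sqrt h\rfloor$. Then $F_j(\ell)$ tends in probability to
$\PP(G_j\ge z)>0$. Hence $\log_2\beta_n\ge-ph+z\sqrt h-\OP(1)$, where $z$ is
arbitrary.
\medskip

$(ii)$ Let $\pi_j(\ell)=\E F_j(\ell)=\PP(K_{1j}\le\ell)$. Since $p_{nj}\to p$,
Stirling's formula gives
$$\pi_j(\ell)=2^{-hI(\ell/h)+\oo(h)},\quad\mbox{uniformly in }0\le\ell\le h,\ j\in\cS.$$
By Markov's inequality, with probability at least $1-S(h+1)/h^2$ we have
$F_j(\ell)\le h^2\pi_j(\ell)$ for all these $j$ and $\ell$. On this event,
$F_j(\ell)>0$ implies $1/M\le h^2\pi_j(\ell)$, and therefore
$I(\ell/h)\le u+\oo(1)$ (a void condition if $u=\infty$). By continuity of $b$,
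$$2^{-\ell}F_j(\ell)\le2^{-hb(u)+\oo(h)},\qquad0\le\ell\le h.$$
The terms with $\ell>h$ contribute at most $S4^{-h}$ to $\beta_n^2$, and $b(u)<1$.
Thus $\beta_n\le2^{-hb(u)+\oo(h)}$ with high probability.

If $u=0$, the matching lower bound is (\ref{crude}). If $u>0$, take $t\le p$ with
$I(t)<u$, and $\ell=\lceil th\rceil$. Then $M\pi_j(\ell)\to\infty$, so by
Chebyshev's inequality $F_j(\ell)\ge\pi_j(\ell)/2$ with high probability. This
gives $\beta_n\ge2^{-h(t+I(t))+\oo(h)}$. The infimum of $t+I(t)$ over such $t$ is
$b(u)$.

\subsection{Proof of Theorem \ref{first}}

By (\ref{crude}),
$$\log_2(v_n/\beta_n)\le(p+1/2)(h-h_n^\star)+\OP(\sqrt h),$$
which tends to $-\infty$. Propositions \ref{variance} and \ref{bias} then give
$\Delta_n(M_n,h)\eqP\beta_n$ for every sequence $(M_n)$. Moreover,
$$\sup_\ell\PP(H_1=\ell)\le\sum_{j\in\cS}\sup_\ell\PP(K_{1j}=\ell)\le C/\sqrt h.$$
The result follows from technical Lemma \ref{worst}.

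\subsection{Proof of Theorem \ref{main}}

We first combine the two sources of error. If $h\to\infty$ and $h\le\log_2n$, then
\begin{equation}\label{combine}
\log_2\Delta_n(M,h)=\max(\log_2\beta_n,\log_2v_n)+\OP(\log\log n).
\end{equation}
Indeed, with high probability, $\beta_n/\log n\le|B_n|\le\beta_n\log n$ and
$|V_n|\le v_n\log n$. This gives the upper bound. If $\beta_n\ge2v_n\log^2n$, it
also gives $\Delta_n\ge\beta_n/(2\log n)$. Otherwise, we use the lower bound of
Proposition \ref{variance}.

If $h$ is constant, then $T_{w_n}r$ is constant on each cell of a fixed grid with
$2^{hS}$ cells. Hence
$$\PP(|B_n|\le\delta)\le2^{hS}\sup_y\PP(|r(\bX)-y|\le\delta),$$
which tends to $0$ with $\delta$. Since $V_n=\oP(1)$, we obtain
\begin{equation}\label{shallow}
1/\Delta_n(M,h)=\OP(1)\quad\mbox{if $h$ is constant}.
\end{equation}

Now let $(M_n)$ and $(h_n)$ be arbitrary, and put
$$\Xi_n=\frac{\log_2\Delta_n(M_n,h_n)+ph_n^\star}{\sqrt{h_n^\star}},\qquad
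t_n=\frac{h_n-h_n^\star}{\sqrt{h_n^\star}}.$$
Note that $\log_2v_n+ph_n^\star=\min(ph_n^\star,t_n\sqrt{h_n^\star}/2)$. After
passing to a subsequence, we may assume that $t_n\to t\in[-\infty,\infty]$ and that
each of $M_n$ and $h_n$ either is a finite constant or tends to infinity. Then
$\Xi_n\to+\infty$ in probability in each of the following cases:
\begin{itemize}
\item $t=+\infty$, by Proposition \ref{variance};
\item $t=-\infty$, by (\ref{shallow}) if $h_n$ is constant, and by (\ref{combine})
and (\ref{crude}) otherwise;
\item $t$ finite and $M_n\to\infty$, by (\ref{combine}) and Proposition
\ref{size}$(i)$.
\end{itemize}
In the remaining case, $t$ is finite and $M_n=M$ is finite. By (\ref{combine}) and
Proposition \ref{size}$(i)$, $\Xi_n$ converges in distribution to
$\max(t/2,Z_M-pt)$. This variable has the unique $\alpha$-quantile
$$\max(t/2,z_M-pt)\ge\frac{z_M}{1+2p},$$
so the $\alpha$-quantile of $\Xi_n$ converges to this number. Equality holds for
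$t=2z_M/(1+2p)$. Since the sequences were arbitrary, and $z_M\ge z_2>z_1$ for
$M\ge2$, all the assertions follow.

\subsection{Proof of Theorem \ref{exponent} and Corollary \ref{moments}}

Statement (\ref{rate}) follows from (\ref{combine}) and Proposition
\ref{size}$(ii)$ with $u=\mu/\kappa$. To optimize the depth, consider any $(h_n)$,
and pass to a subsequence along which $h_n/\log_2n\to\kappa\in[0,\infty]$. If
$\kappa\ge1$, then $\Delta_n\ge n^{-\oP(1)}$ by Proposition \ref{variance}. The
same holds if $\kappa=0$, by (\ref{shallow}), or by (\ref{combine}) and
(\ref{crude}). Hence $Q_n^\star(M_n)=n^{-\rho(\mu)+\oo(1)}$, where $\rho(\mu)$ is
the maximum over $\kappa\in(0,1)$ of the limit in (\ref{rate}).

Since $b$ is positive, bounded, continuous and nonincreasing, the function
$\kappa\mapsto\kappa b(\mu/\kappa)$ increases continuously from $0$. The maximum is
thus reached at the unique solution of $(1-\kappa)/2=\kappa b(\mu/\kappa)$. With
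$u=\mu/\kappa$, this equation reads $\kappa=1/(1+2b(u))$. This gives (\ref{param}),
and shows that $\rho$ is constant for $\mu\ge\mu_c$. On $[0,u_c]$, the function
$u/(1+2b(u))$ is strictly increasing and $b(u)/(1+2b(u))$ is strictly decreasing.
The theorem is proved.
\medskip

For the corollary, let $b_s=-s^{-1}\log_2(1-p+p2^{-s})$. The number $2^{-b_s}$ is
the power mean of order $s$ of a nonconstant variable, so $b_s>b_1=b(\infty)$ for
$s<1$. For one tree, $|B_n|\le L\sum_{j\in\cS}2^{-K_{1j}}$, and therefore
$$\E[\Delta_n(1,h)^s]\le L^s\sum_{j\in\cS}(1-p_{nj}+p_{nj}2^{-s})^h+Cv_n^s.$$
For $h=\lfloor\log_2n/(1+2b_s)\rfloor$, the right-hand side is
$n^{-sb_s/(1+2b_s)+\oo(1)}$. On the other hand, for every $h$,
$$\E[\Delta_n(\infty,h)^s]\ge(1-\alpha)Q_n^\star(\infty)^s
=n^{-sb_1/(1+2b_1)+\oo(1)}.$$

\subsection{Proof of Theorem \ref{breiman}}

{\bf The theoretical branch.} Given $\bX$, $\mathcal D_n$ and the bootstrap sample,
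the candidate sets met along the branch of $\bX$ are independent and uniform. If the
branch stops early, we complete them by fresh draws to obtain $h$ sets. From these
sets we define a vector $\bK\in\mathbb N^{\cS}$. Start from $\bk=0$. Each time a set
contains strong coordinates, add $1$ to $k_j$, where $j$ is the strong candidate
with the largest value of $|a_j|2^{-k_j}$. By assumption, there is $\tau>1$ such that
any two of these values differ by a factor at least $\tau$.

The final vectors $\bK_1,\bK_2,\dots$ of the different trees are independent and
identically distributed, and independent of $(\bX,\mathcal D_n)$. We define $H_m$,
$w_n$ and $\beta_n$ from them as before. Fact \ref{f2} still holds.
\medskip

{\bf Comparison with the empirical branch.} We claim that
\begin{equation}\label{coupling}
\E|r_n(\bX,\Theta)-E_{\bK}r(\bX)|\le Cn^{-1/30}.
\end{equation}
We use the following standard bound \cite[Theorems 2.6.7 and 2.14.1]{VW}. For a
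measurable VC-subgraph class with envelope $F$, and the empirical measure $P_n$ of
$n$ independent draws from $P$, one has
$\E\sup_f|P_nf-Pf|\le C\|F\|_{L^2(P)}/\sqrt n$, where $C$ depends only on the VC
index. We apply it to the functions $\mathbf 1_R(\bx)$ and $y\mathbf 1_R(\bx)$, where
$R$ ranges over boxes, first for the sample and then, conditionally, for the
bootstrap sample. Let $P_n^*$ be the bootstrap empirical measure and $\lambda$ the
Lebesgue measure. With probability $1-\mathcal O(n^{-1/6})$,
\begin{enumerate}
\item[(a)] $\max_i|Y_i|\le\log n$ and, for all boxes $R$,
$$|P_n^*(R)-\lambda(R)|+\Big|P_n^*(y\mathbf 1_R)-\int_Rr\Big|\le n^{-1/3}.$$
\end{enumerate}
The tree has at most $2^h$ leaves and is independent of $\bX$. Hence, with
probability $1-\mathcal O(2^hn^{-1/16})=1-\mathcal O(n^{-3/80})$,
\begin{enumerate}
\item[(b)] the leaf of $\bX$ has volume at least $n^{-1/16}$, and each strong
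coordinate of $\bX$ is at distance more than $n^{-1/12}$ from the multiples of
$2^{-h}$.
\end{enumerate}
Assume (a) and (b), with $n$ large. Every node of the branch holds at least
$n^{15/16}/2$ bootstrap observations, so the branch reaches depth $h$.

Put $\Psi_n(R)=(P_n^*(y\mathbf 1_R))^2/P_n^*(R)$, with $0/0=0$. The algorithm cuts a
cell $R$ into $R'$ and $R''$ so as to maximize
$\Psi_n(R')+\Psi_n(R'')-\Psi_n(R)$. On the convex cone $|y|\le z\log n$, the partial
derivatives of $y^2/z$ are bounded by $2\log n$ and $\log^2n$. By (a), the criterion
is therefore within $n^{-1/4}$ of its theoretical value, uniformly over cells and
cuts. For a cut at relative position $u$ on the $i$-th side, of length $s_i$, this
value is
$$\lambda(R)\,a_i^2s_i^2\,u(1-u)/4,$$
where $a_i=0$ for $i\notin\cS$.

Let $\zeta=\sqrt8\,n^{-3/32}/\min_{j\in\cS}|a_j|$. We show by induction that, at
depth $t$, the endpoints of the $j$-th side, $j\in\cS$, are within $t\zeta$ of those
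of the dyadic interval of length $2^{-k_j}$ containing $X^{(j)}$, where $\bk$ is the
current theoretical state. This is true at the root, and a node without strong
candidates preserves it. At any other node, let $j$ be the theoretical choice and
$(i,u)$ the actual cut. Since $\lambda(R)\ge n^{-1/16}$,
$$a_i^2s_i^2\,u(1-u)/4\ge a_j^2s_j^2/16-2n^{-3/16}.$$
As $h\zeta2^h\to0$, the strong sides have their dyadic lengths up to a factor
$1+\oo(1)$, uniformly. Also $n^{-3/16}=\oo(4^{-h})$. The gap $\tau$ then forces
$i=j$, and the inequality becomes $a_j^2s_j^2(u-1/2)^2\le8n^{-3/16}$. The cut is thus
within $\zeta$ of the midpoint of the side, and within $(t+1)\zeta$ of the dyadic
midpoint. Since $h\zeta<n^{-1/12}$, condition (b) puts $X^{(j)}$ on the same side of
the actual cut as of the dyadic midpoint. The induction is complete.

The mean of $r$ over the leaf is its value at the center, which is within
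$Ch\zeta$ of $E_{\bK}r(\bX)$. By (a) and (b), the output of the leaf is within
$Cn^{-1/4}$ of this mean. When (a) or (b) fails, we bound the output by
$\max_i|Y_i|$. Since the noise is Gaussian, this case contributes
$\mathcal O(n^{-3/80}\log n)$ to the expectation. This proves (\ref{coupling}).
\medskip

Averaging (\ref{coupling}) over the trees gives
$\bar r_{n,M}(\bX)=T_{w_n}r(\bX)+\OP(n^{-1/30})$, whereas
$\beta_n\ge2^{-h}\ge n^{-1/40}$. By Lemma \ref{anti}, applied conditionally on $w_n$
to the linear function $r$,
\begin{equation}\label{breimanbeta}
\Delta_n(M_n,h)\eqP\beta_n\quad\mbox{for every sequence }(M_n).
\end{equation}

{\bf Fluctuations of the theoretical branch.} The number $T$ of candidate sets which
contain a strong coordinate is binomial $\mathcal B(h,q)$. We may write
$\bK=\bK(T)$, where the chain $(\bK(t))_{t\ge0}$ is independent of $T$ and is driven
by sets conditioned to contain a strong coordinate. Let $H(t)=\min_jK_j(t)$.

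At each step, any given $j\in\cS$ is the only strong candidate with a fixed
probability $c_0>0$. In $S$ consecutive steps, the nondecreasing process $H$
therefore increases with conditional probability at least $c_0^S$. Its expected
time at any level is at most $Sc_0^{-S}$, and so
$$\PP(H(T)=\ell)\le\max_t\PP(T=t)\sum_{t\ge0}\PP(H(t)=\ell)\le C/\sqrt h.$$
Together with (\ref{breimanbeta}) and Lemma \ref{worst}, this proves (\ref{pitman}).

Next, let $y_j=K_j(t)-\log_2|a_j|$, let $\bar y$ be the mean of the $y_j$, and put
$\Phi(t)=\sum_{j\in\cS}(y_j-\bar y)^2$. The chain selects the strong candidate $J$
with the smallest $y_J$, and $\Phi$ changes by $2(y_J-\bar y)+1-1/S$. Now $y_J$ is at
most the average of $y_j$ over the strong candidates, whose conditional expectation
is $\bar y$ by symmetry. Hence $\E\Phi(t)\le\Phi(0)+t$, and
$$H(T)=T/S+\OP(\sqrt h)=qh/S+\OP(\sqrt h).$$
By (\ref{breimanbeta}) and Fact \ref{f2}, this is the assertion on $\Delta_n(1,h)$.

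Finally, take $M=\infty$. Since $H(T)\le T/S$,
$$\big(1-q+q2^{-1/S}\big)^h=\E2^{-T/S}\le\sum_{j\in\cS}\E2^{-K_j}
\le\sum_{j\in\cS}\sum_{\ell=0}^h2^{-\ell}F_j(\ell)\le\sqrt{S(h+1)}\,\beta_n.$$
The last assertion follows from (\ref{breimanbeta}).

\subsection{Some technical results}

\begin{lem}\label{small}
Let $(\epsilon_\ell)$ be independent symmetric signs. Let $\omega(\delta)$ be the
supremum of $\PP(|\sum_\ell c_\ell\epsilon_\ell-y|\le\delta)$ over $y\in\mathbb R$ and
over nonnegative sequences $(c_\ell)_{\ell\ge0}$ such that $\sum_\ell c_\ell^2=1$ and
$c_{\ell+1}\ge c_\ell/2$. Then $\omega(\delta)\to0$ as $\delta\to0$.
\end{lem}
\noindent{\bf Proof of Lemma \ref{small}}\quad Let $\delta<1$. If
$\max_\ell c_\ell\le\sqrt\delta$, the Berry--Esseen theorem bounds the probability by
$\delta+2\sqrt\delta$. Otherwise, the $N=1+\lfloor\frac12\log_2(1/\delta)\rfloor$
consecutive coefficients starting from the largest one all exceed $\delta$. Fix the
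other signs. The choices of these $N$ signs which put the sum in
$[y-\delta,y+\delta]$ form an antichain. As in Erd\H os \cite{Erd}, Sperner's theorem
bounds their proportion by $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$. \fin

\begin{lem}\label{anti}
Let $\bX$ be uniform, and let $\gamma(w)$ be defined by (\ref{gamma}).
\begin{enumerate}
\item[$(i)$] For every Lipschitz function $g$ on $[0,1]^{\cS}$ and every $w$,
$$\|T_wg-g\|_2\le\sqrt S\,\beta(w)\|\nabla g\|_2.$$
\item[$(ii)$] Let $r$ satisfy {\bf H2}, and let $(w_n)$ be deterministic. Assume that
$\gamma(w_n)/\beta(w_n)\to0$, or that $r$ is linear. Then
$$\lim_{\delta\to0}\limsup_{n\to\infty}
\PP\big(|T_{w_n}r(\bX)-r(\bX)|\le\delta\beta(w_n)\big)=0.$$
\end{enumerate}
\end{lem}
\noindent{\bf Proof of Lemma \ref{anti}}\quad $(i)$ Let $E^{(j)}_\ell$ be the operator
which averages over dyadic intervals of length $2^{-\ell}$ in the $j$-th variable
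only. Put $D_{j,-1}=E^{(j)}_0$ and $D_{j,\ell}=E^{(j)}_{\ell+1}-E^{(j)}_\ell$ for
$\ell\ge0$. The functions $\prod_jD_{j,\ell_j}g$ form the orthogonal Haar
decomposition of $g$. The operator $E_{\bk}$ fixes such a component if $k_j>\ell_j$
for all $j$, and sends it to $0$ otherwise. Thus $\mathrm{Id}-T_w$ multiplies it by a
number between $0$ and $\sum_jF_j(\ell_j)$, where $F_j(-1)=0$. Consequently,
$$\|T_wg-g\|_2^2\le S\sum_{j\in\cS}\sum_{\ell\ge0}F_j(\ell)^2\|D_{j,\ell}g\|_2^2.$$
It remains to use the one-dimensional Poincar\'e inequality, which gives
$$\|D_{j,\ell}g\|_2\le\|g-E^{(j)}_\ell g\|_2\le2^{-\ell}\|\partial_jg\|_2.$$

$(ii)$ We write $w$, $\beta$, $\gamma$ for $w_n$, $\beta(w_n)$, $\gamma(w_n)$. As in
the treatment of linear functions in \cite{Klu}, we use binary expansions. Let
$\epsilon_\ell(t)=1$ if $t$ lies in the left half of its dyadic interval of length
$2^{-\ell}$, and $\epsilon_\ell(t)=-1$ otherwise. The center of the dyadic interval of
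length $2^{-k}$ containing $t$ is $t+\frac14\sum_{\ell\ge k}2^{-\ell}\epsilon_\ell(t)$.
Put
$$c_{j\ell}=2^{-\ell}F_j(\ell),\qquad
U_j=\sum_{\ell\ge0}c_{j\ell}\,\epsilon_\ell(X^{(j)}).$$
The $\epsilon_\ell(X^{(j)})$ are independent symmetric signs, so
$\sum_j\E U_j^2=\beta^2$. Since $F_j$ is nondecreasing, $c_{j,\ell+1}\ge c_{j\ell}/2$.

For $g$ of class $C^2$ on the closed cube, Taylor's formula gives
$$\Big|T_wg(\bX)-g(\bX)-\frac14\sum_j\partial_jg(\bX)U_j\Big|\le C_g\gamma,$$
with $C_g=0$ if $g$ is linear. Set $\Lambda=\sum_j\partial_jr(\bX)U_j$. Applying $(i)$
to $r-g$, and the Cauchy--Schwarz inequality, we get
$$\E|T_wr(\bX)-r(\bX)-\Lambda/4|\le(\sqrt S+1)\beta\|\nabla(r-g)\|_2+C_g\gamma.$$
Smooth functions are dense in the Sobolev space $H^1$ of the cube, so the left-hand
side is $\oo(\beta)$. It is therefore enough to prove the assertion for $\Lambda$.

Choose $i=i_n\in\cS$ such that $\sum_\ell c_{i\ell}^2\ge\beta^2/S$. If $r$ is linear,
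with coefficients $a_j$, conditioning on the other coordinates gives
$$\PP(|\Lambda|\le\delta\beta)\le\omega\big(\delta\sqrt S/\min_j|a_j|\big)$$
for every $w$, and we conclude by Lemma \ref{small}.

In the general case, fix $\ell_0$ and let $\phi=E_{(\ell_0,\dots,\ell_0)}\nabla r$. By
the Markov and Cauchy--Schwarz inequalities,
$$\PP\Big(\Big|\Lambda-\sum_j\phi_j(\bX)U_j\Big|>\delta\beta\Big)
\le\|\nabla r-\phi\|_2/\delta.$$
Since $c_{i\ell}\le2^\ell\gamma=\oo(\beta)$ for each fixed $\ell$, we have
$\sum_{\ell\ge\ell_0}c_{i\ell}^2\ge\beta^2/(4S)$ for large $n$. Condition on all the
signs except the $\epsilon_\ell(X^{(i)})$, $\ell\ge\ell_0$. This fixes $\phi(\bX)$.
If $|\phi_i(\bX)|\ge\sqrt\delta$, the conditional probability that
$|\sum_j\phi_j(\bX)U_j|\le2\delta\beta$ is at most $\omega(4\sqrt{S\delta})$. Hence
$$\limsup_n\PP(|\Lambda|\le\delta\beta)\le\frac{\|\nabla r-\phi\|_2}\delta
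+\PP\big(\min_j|\phi_j(\bX)|<\sqrt\delta\big)+\omega(4\sqrt{S\delta}).$$
As $\ell_0\to\infty$, $\phi\to\nabla r$ in $L^2$. The left-hand side is thus at most
$$\PP\big(\min_{j\in\cS}|\partial_jr(\bX)|\le\sqrt\delta\big)+\omega(4\sqrt{S\delta}),$$
which tends to $0$ with $\delta$, by {\bf H2} and Lemma \ref{small}. \fin

\begin{lem}\label{worst}
Consider the forest of Section 2 or of Section 3, with depths $(h_n)$. Assume that
$\Delta_n(M_n,h_n)\eqP\beta_n$ for every sequence $(M_n)$, and that
$\sup_\ell\PP(H_1=\ell)\to0$. Then (\ref{pitman}) holds for every $(M_n)$ and every
$A\ge1$.
\end{lem}
\noindent{\bf Proof of Lemma \ref{worst}}\quad Let $e_m=r_n(\bX,\Theta_m)-r(\bX)$. The
first assumption with one tree, and Fact \ref{f2}, give $|e_m|\eqP2^{-H_m}$. By
passing to subsequences, it suffices to treat a fixed finite $M$ and the case
$M_n\to\infty$. The case $M=1$ is trivial.

Let $M\ge2$ be fixed. By independence and the second assumption,
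$|H_m-H_{m'}|\to\infty$ in probability for $m\ne m'$. So, with high probability, a
unique index $m^*$ minimizes $H_m$, and $\sum_{m\ne m^*}|e_m|=\oP(|e_{m^*}|)$. Hence
$$\Delta_n(M,h)=(1+\oP(1))|e_{m^*}|/M.$$
The ratio $\Delta_n(M,h)/|e_1|$ tends to $1/M<A$ on the event $[m^*=1]$, and to
infinity on its complement. By symmetry, $\PP(m^*=1)\to1/M$.

Let now $M_n\to\infty$. Fix $\eta\in(0,1)$, and let $\ell_n$ be the smallest integer
with $\PP(H_1\le\ell_n)\ge\eta$. By the second assumption, there are integers
$\ell_n'\to\infty$ such that $\PP(H_1\le\ell_n+\ell_n')\to\eta$. With high
probability, a proportion at least $\eta/2$ of the trees have $H_m\le\ell_n$. By Fact
\ref{f2}, with probability at least $1-\eta-\oo(1)$,
$$\beta_n2^{H_1}\ge\frac\eta{2S}\,2^{\ell_n'}\to\infty.$$
Thus $\liminf_n\PP(\Delta_n(M_n,h)>A|e_1|)\ge1-\eta$, and $\eta$ is arbitrary. \fin

\end{document}
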